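# On the Optimal Size of Boosted Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns and Mansour proved that top-down decision tree learning amplifies an advantage of $\gamma$ over random guessing to error $\epsilon$, using $(1/\epsilon)^{O(1/\gamma^2)}$ leaves with their best splitting criterion. Under the same assumption, we determine the best possible tree size as a function of $\gamma$, $\epsilon$ and the dual VC dimension $d$ of the node functions. When $d\le\ln(1/\epsilon)/\gamma^2$, an efficient algorithm builds a tree with
$$\left(\frac{C}{\gamma}\,\min\left\{1,\sqrt{\frac{\ln(1/\epsilon)}{d}}\right\}\right)^{d}$$
leaves, for an absolute constant $C$. For larger or infinite $d$ it recovers the Kearns–Mansour bound. Thus every VC class admits trees of size $O(\gamma^{-d})$, with no logarithmic factor and no dependence on $\epsilon$. For all sufficiently small $\gamma$ and $\epsilon$, a lower bound for axis-parallel thresholds matches our bound up to the value of $C$. The main tool is a cutting lemma for arbitrary VC classes, which realizes Haussler's packing bound by a decision tree.

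We also show that the original algorithm must be changed to obtain such bounds, even for $d=5$, and that a simple greedy variant already has size polynomial in $1/\gamma$ and $\log(1/\epsilon)$ for fixed $d$.

## 1 Introduction

Suppose that, on every distribution, some function in a class $F$ predicts the target with error at most $1/2-\gamma$. Kearns and Mansour [13] showed that the greedy procedure behind CART and C4.5, with node functions from $F$, then reaches any error $\epsilon$. Their strongest bound on the size of the tree is $(1/\epsilon)^{O(1/\gamma^2)}$. They observed that the majority function forces size exponential in $1/\gamma$, and left open whether the dependence on $\epsilon$ can be improved. Later analyses give bounds of the same form [19], including $O((1/\epsilon)^{1/(2\gamma^2)})$ for the level-by-level algorithm of Bressan et al. [4].

These bounds ignore the simplicity of $F$. If $F$ has dual VC dimension $d$, then $r\ge d$ of its functions cut the input space into only $O(r/d)^d$ cells. Any method that uses few functions therefore yields a small tree, and three such methods are available.

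- Bressan et al. [4] prove that VC classes admit trees of depth independent of $\epsilon$. They sparsify a majority vote, in the manner of Moran and Yehudayoff [15]. A vote of $O(d/\gamma^2)$ functions gives $O(1/\gamma^2)^d$ leaves.
- Alon, Gonen, Hazan and Moran [1] separate the positive from the negative points of a sample of size $m$ with $O(\log(m)/\gamma)$ functions, and count the resulting cells.
- Applying the $\epsilon$-net theorem [12] to a large-margin vote gives $O(\log(1/\gamma)/\gamma)^d$ leaves. This is the best accuracy-independent bound that we know how to extract from earlier work.

So a polynomial bound for fixed $d$ is implicit in the literature. Our contribution is the optimal bound, jointly in all three parameters. We remove the factor $\log^d(1/\gamma)$, save a further factor $(d/\ln(1/\epsilon))^{d/2}$ when $d>\ln(1/\epsilon)$, and prove that nothing more can be saved beyond a factor $2^{O(d)}$. For example, let $\epsilon$ be a small constant and $d=1/\gamma$. The best of the bounds above is then $\gamma^{-(1+o(1))d}$, while the optimum is $\gamma^{-(1/2+o(1))d}$.

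Our algorithm screens $F$ before growing the tree, so it differs from the algorithm of [13]. Some change is unavoidable: we exhibit a class with $d\le5$ on which the original algorithm needs $(1/\epsilon)^{\Omega(1/\gamma^2)}$ leaves under every strictly concave criterion. Screening is needed only for our sharpest bounds. A greedy algorithm that shares each test among all current leaves already avoids the exponential cost.

## 2 Top-Down Algorithms with Shared Tests

Fix a boolean target $f$ and a distribution $P$ on a space $X$, and a class $F$ of boolean functions on $X$. We make the usual measurability assumptions. The *size* of a tree is its number of leaves. For a leaf $\ell$, let $w(\ell)$ be the probability of reaching it and $q(\ell)$ the conditional probability that $f=1$ there. Leaves carry their majority labels, and $\epsilon(T)=\Pr_P[T(x)\ne f(x)]$. Throughout,
$$0<\gamma,\epsilon\le 1/2,\qquad L=\ln(1/\epsilon).$$

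A *permissible* splitting criterion is a concave function $G$ on $[0,1]$, symmetric about $1/2$, with $G(0)=0$ and $G(1/2)=1$. Examples are the Gini index, the binary entropy and $2\sqrt{q(1-q)}$. The algorithm $\mathbf{TopDown}_{F,G}$ of [13] repeatedly makes the single split that most reduces $\sum_\ell w(\ell)G(q(\ell))$.

For a finite $F'\subseteq F$, running $\mathbf{TopDown}_{F',G}$ *to completion* means allowing only splits whose two children have positive probability, and continuing until none is left. Up to null sets, the leaves are then the cells cut out by $F'$. The tree is therefore at least as accurate as any boolean combination of functions in $F'$.

Our main algorithm follows. Its parameter $d$ is an upper bound on the dual VC dimension of $F$, and $C_1$ is an absolute constant.

> $\mathbf{Screen}_{F,G}(\gamma,\epsilon,d)$:
>
> 1. Collect a pool of $k=\lceil2\ln(2/\epsilon)/\gamma^2\rceil$ weak hypotheses by exponential reweighting (Lemma 5.1).
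> 2. If $d>L/\gamma^2$, run $\mathbf{TopDown}$ with criterion $G$ to completion on the pool.
> 3. If $L<d\le L/\gamma^2$, do the same on $2\lceil C_1\sqrt{dL}/\gamma\rceil$ random members of the pool.
> 4. If $d\le L$, grow the tree of Lemma 5.4 on the pool, with $\eta=\gamma/6$.
> 5. Label the leaves by majority. If the tree misses the size or error bound of Theorem 4.1, return to step 2.

The guarantee will come from the choice of tests. The criterion $G$ affects only their order.

Our second algorithm is purely greedy. For $0<\beta\le1$, put
$$z(\ell)=2w(\ell)\sqrt{q(\ell)(1-q(\ell))},\qquad \Phi_\beta(T)=\sum_\ell z(\ell)^{1+\beta}.$$
Let $T\wedge h$ be the tree obtained by splitting with $h$ every leaf at which both outcomes of $h$ have positive probability.

> $\mathbf{Shared}_{F,\beta}(t)$: Start from a single leaf. While $\Phi_\beta(T)>0$, choose $h\in F$ minimizing $\Phi_\beta(T\wedge h)$. Stop if $T\wedge h$ has more than $t$ leaves, and otherwise replace $T$ by $T\wedge h$.

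Exact minimization is unnecessary, since the weak hypothesis used in the analysis serves equally well. Trees with one test per level are known as oblivious trees [14]. The potential $\Phi_\beta$ interpolates between the square-root potential of [13], at $\beta=0$, and the mass of unseparated pairs used in [1], at $\beta=1$.

## 3 The Weak Hypothesis Assumption and the Dual Dimension

We use the assumption of [13] unchanged.

**Definition 1** *The target $f$ **$\gamma$-satisfies the Weak Hypothesis Assumption** with respect to $F$ if every distribution $P'$ on $X$ admits an $h\in F$ with $\Pr_{P'}[h\ne f]\le1/2-\gamma$. We call $h$ a weak hypothesis for $P'$.*

**Definition 2** *The **dual VC dimension** of $F$ is the supremum of the numbers $r$ for which some $h_1,\dots,h_r\in F$ take all $2^r$ combinations of values on $X$.*

Axis-parallel thresholds in $\mathbb R^d$ and their complements, the usual tests of CART and C4.5, have dual dimension $d$. Indeed, two tests on the same coordinate take at most three combinations of values. The dual dimension is finite exactly when the VC dimension is, and dual dimension $d$ implies VC dimension less than $2^{d+1}$ [2]. A capacity restriction of this kind is also what the Occam argument for the sampling statement of [13] requires.

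By Sauer's lemma [17], if the dual dimension is at most $d$, then any $r$ functions of $F$ cut $X$ into at most
$$\big(e(1+r/d)\big)^d \tag{1}$$
nonempty cells.

The quantity $\sqrt d/\gamma$ in step 3 has appeared in a different role. Da Cunha, Larsen and Zou [7] show that, for $d\le1/\gamma^2$ and up to logarithms, it is the largest number of points on which thresholds in $\mathbb R^d$ weakly approximate every labeling.

## 4 Statement of the Main Result

For $a>0$ and $d\in\{1,2,\dots,\infty\}$, define
$$B_a(\gamma,\epsilon,d)=\begin{cases}(a/\gamma)^d & \text{if } d\le L,\\[2pt] \big(a\sqrt{L/d}\,/\gamma\big)^d & \text{if } L<d\le L/\gamma^2,\\[2pt] (1/\epsilon)^{a/\gamma^2} & \text{if } d>L/\gamma^2.\end{cases}$$

**Theorem 4.1** *There are absolute constants $C,c,\gamma_0,\epsilon_0>0$ for which the following hold.*

*(a) Let $F$ have dual VC dimension at most $d$, and let $f$ $\gamma$-satisfy the Weak Hypothesis Assumption with respect to $F$. For every $P$ and every permissible $G$, $\mathbf{Screen}_{F,G}(\gamma,\epsilon,d)$ outputs a tree with error at most $\epsilon$ and size at most $B_C(\gamma,\epsilon,d)$. It requests $O(L/\gamma^2)$ weak hypotheses. If $P$ is supported on $m$ points, its remaining work takes expected time polynomial in $m$, $1/\gamma$ and $L$.*

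*(b) Suppose also that $F$ has VC dimension at most $\nu$, where $1\le\nu<\infty$, and let $t=B_C(\gamma,\epsilon/2,d)$. Run the algorithm with accuracy $\epsilon/2$ on the empirical distribution of*
$$m\ge C\,\frac{t\nu\ln(t/\epsilon)+\ln(1/\delta)}{\epsilon}$$
*random examples. With probability at least $1-\delta$, its tree has error at most $\epsilon$ under $P$.*

*(c) For all $d$, $\gamma\le\gamma_0$ and $\epsilon\le\epsilon_0$, there is an instance satisfying the hypotheses of (a), with $F$ a class of axis-parallel thresholds and their complements, on which every tree over $F$ with error at most $\epsilon$ has size at least $B_c(\gamma,\epsilon,d)$.*

The optimal size therefore stops growing, up to a factor $2^{O(d)}$, once $\epsilon$ reaches $e^{-d}$. For fixed $\gamma$, $\delta$ and finite $d$, the sample size in (b) is $O(\epsilon^{-1}\log(1/\epsilon))$, compared with $(1/\epsilon)^{O(1/\gamma^2)}$ in [13]. We have not tried to optimize the constants, and those in (c) are very small.

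Two further results concern greedy growth without screening. They are proved in the Appendix.

**Theorem 4.2** *Under the hypotheses of Theorem 4.1(a), let $\lambda=\max\{1,\ \sqrt{L/d}/\gamma,\ L/(d\gamma)\}$ and $\beta=L/\ln(t/\epsilon)$. Then $\mathbf{Shared}_{F,\beta}(t)$ has error at most $\epsilon$ provided that*
$$t\ge(1/\epsilon)^{2/\gamma^2}\qquad\text{or}\qquad t\ge\Big(20\lambda\sqrt{\ln(e\lambda)}\Big)^d.$$

**Theorem 4.3** *For every $\gamma\le1/8$ there is an instance satisfying the hypotheses of Theorem 4.1(a) with $d=5$ such that, for every strictly concave permissible $G$ and every $t$, the tree of size $t$ built by $\mathbf{TopDown}_{F,G}$ has error at least $\frac14t^{-128\gamma^2}$.*

## 5 Proof of the Main Result

The upper bound exchanges the roles of inputs and tests. We regard an input as a concept that labels the functions in the pool. The answers along a path of the tree are then training examples for this concept, and a leaf needs only enough of them to locate the concept within distance about $\gamma$.

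### 5.1 From the Weak Hypothesis Assumption to Hamming Distance.

The first lemma is the standard margin guarantee for exponential reweighting [9, 18]. Given a pool $g_1,\dots,g_k$, call $x$ *clear* if at least a fraction $(1+\gamma)/2$ of the $g_i$ agree with $f$ at $x$.

**Lemma 5.1** *With $k=\lceil2\ln(2/\epsilon)/\gamma^2\rceil$ requests for weak hypotheses, one obtains a pool for which $\Pr_P[x\text{ is not clear}]\le\epsilon/2$.*

**Proof:** Put $y_i(x)=1$ if $g_i(x)=f(x)$, and $y_i(x)=-1$ otherwise. Let $g_i$ be a weak hypothesis for the distribution whose density with respect to $P$ is proportional to $\exp(-\gamma\sum_{s<i}y_s)$. Under that distribution $\mathbf E y_i\ge2\gamma$, so Hoeffding's lemma gives $\mathbf E e^{-\gamma y_i}\le e^{-3\gamma^2/2}$. Multiplying these bounds gives $\mathbf E_P\exp(-\gamma\sum_iy_i)\le e^{-3\gamma^2k/2}$. By Markov's inequality, $\Pr_P[\sum_iy_i<\gamma k]\le e^{-\gamma^2k/2}\le\epsilon/2$. □(Lemma 5.1)

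Represent $x$ by the vector $(g_1(x),\dots,g_k(x))$, and let $V\subseteq\{0,1\}^k$ be the set of these vectors. As a class of functions on $[k]=\{1,\dots,k\}$, $V$ has VC dimension at most $d$. Write $\bar v$ for the mean of the coordinates of $v$, and $\rho(v,v')$ for the fraction of coordinates on which $v$ and $v'$ differ. Clear positive inputs have $\bar v\ge(1+\gamma)/2$, and clear negative inputs have $\bar v\le(1-\gamma)/2$. In particular,
$$\rho(v,v')\ge\gamma\quad\text{for clear inputs with opposite labels.}\tag{2}$$

We use Hanneke's optimal PAC learner [10]. For a class of VC dimension at most $d$, it is a deterministic function of the labeled sample and does not depend on the sampling distribution. From $n$ independent examples it achieves error at most $\frac{1800}{n+1}(d+\ln(18/\delta))$ with probability at least $1-\delta$, for every $\delta\in(0,1)$. (The class is assumed to have at least three members; a smaller one can be enlarged to three.) Consequently, with $K=7200$, for every target $v\in V$, every distribution on $[k]$ and every $a>0$,
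$$\Pr[\text{error}\ge a]\le\exp(d-an/K).\tag{3}$$
The learner outputs a majority vote of polynomially many members of $V$, each consistent with a subsample.

### 5.2 Random Screening at Moderate Accuracy.

Estimating $\bar v$ by a sample average takes on the order of $L/\gamma^2$ coordinates. Fewer suffice if we first learn an approximation to $v$ and use it as a control variate.

**Lemma 5.2** *Let $L\le d$, $C_1=32\sqrt K$ and $n=\lceil C_1\sqrt{dL}/\gamma\rceil$. Draw $2n$ members of the pool independently and uniformly. With probability at least $3/4$, some boolean combination of them has error at most $\epsilon$.*

**Proof:** Let $i_1,\dots,i_{2n}$ be the indices drawn, and fix $v\in V$. Let $\hat v$ be the learner's output on the first $n$ indices, labeled by $v$. Put $a=6Kd/n$. By (3), $\rho(v,\hat v)<a$ except with probability $e^{-5d}\le\epsilon^5\le\epsilon/16$. Estimate $\bar v$ by
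$$\frac1k\sum_{i=1}^k\hat v_i+\frac1n\sum_{s=n+1}^{2n}(v_{i_s}-\hat v_{i_s}).$$
This depends on $v$ only through the $2n$ sampled coordinates.

Condition on the first $n$ indices, and suppose $\rho(v,\hat v)<a$. The estimate is unbiased, and its random summands have variance at most $a$ and lie within 2 of their mean. By Bernstein's inequality, it deviates from $\bar v$ by $\gamma/2$ or more with probability at most $2e^{-R}$, where
$$R=\frac{n\gamma^2/4}{2a+2\gamma/3}\ge\min\left\{\frac{n^2\gamma^2}{96Kd},\ \frac{3n\gamma}{16}\right\}\ge6L.$$
Since $2\epsilon^6\le\epsilon/16$, the total failure probability is at most $\epsilon/8$ for each $v$.

By Fubini's theorem and Markov's inequality, with probability at least $3/4$ the estimate fails on a set of inputs of measure at most $\epsilon/2$. Comparing it with $1/2$ correctly classifies every clear input outside this set. Lemma 5.1 completes the proof. □(Lemma 5.2)

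The algorithm never computes this estimate, because majority labels do at least as well.

### 5.3 A Cutting Lemma for VC Classes.

In this section $V\subseteq\{0,1\}^k$, with $k\ge2$, is any nonempty class of VC dimension at most $d$, and $0<\eta\le1$. Haussler [11] showed that $V$ splits into $O(1/\eta)^d$ sets of diameter $O(\eta)$. His theorem does not provide a small tree that recognizes these sets. For hyperplanes, the cuttings of Chazelle and Friedman [6] have the right size, but they use auxiliary hyperplanes that do not belong to the given family. We need a tree that tests only coordinates of $V$.

We borrow the use of a learning algorithm from [11], and the plan of proving exponential decay for the number of bad cells from [6].

Draw $i_1,i_2,\dots$ independently and uniformly from $[k]$. Put $n_0=\lceil12Kd/\eta\rceil$ and $n_j=2^jn_0$. A *$j$-cell* is an equivalence class of $V$ under agreement on $i_1,\dots,i_{n_j}$.

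We assign centers to the $j$-cells as follows, writing $n=n_j$. Independently of everything else, draw $I_1,\dots,I_n$ independently and uniformly from $[3n]$. Rename their distinct values $1,2,\dots$ in order of first appearance, obtaining $J_1,\dots,J_n\in[n]$. The *center* $\hat v(Q)$ of a $j$-cell $Q$ is the learner's output on $i_{J_1},\dots,i_{J_n}$, with the labels common to all members of $Q$.

The purpose of this resampling is the following property.

> $(*)$ Given the multiset $\mathcal U=\{i_1,\dots,i_{3n}\}$, the training indices $i_{J_1},\dots,i_{J_n}$ are independent and uniform on $\mathcal U$.

To see this, choose a permutation $\pi$ of $[3n]$, depending only on $I$, with $J_s=\pi(I_s)$. By exchangeability, the sequence $i'_s=i_{\pi(s)}$ is independent of $I$. It has multiset $\mathcal U$, and the training indices are $i'_{I_1},\dots,i'_{I_n}$.

Call a $(j+1)$-cell *exceptional* if it contains a vector at distance more than $\eta$ from the center of the $j$-cell containing it. For $j\ge1$ let $N_j$ be the number of exceptional $j$-cells, and let $N_0$ be the number of all $0$-cells.

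**Lemma 5.3** *With $C_2=104e^2K$, for every $j\ge0$,*
$$\mathbf E N_j\le(C_2/\eta)^d\exp(-2^{j-1}d).$$

**Proof:** We have $d\le n_0\le13Kd/\eta$, so the case $j=0$ follows from (1). We now bound $\mathbf EN_{j+1}$, writing $n=n_j$.

Let $Y$ be the number of distinct restrictions to $\mathcal U$ of vectors $v\in V$ that disagree with the center of their $j$-cell on at least a fraction $\eta/6$ of $\mathcal U$, counted with multiplicity. Whether $v$ has this property is determined by its restriction, together with $\mathcal U$ and the training indices. Given $\mathcal U$, there are at most $(4en/d)^d$ restrictions. Applying (3) to each of them, as $(*)$ allows, gives
$$\mathbf EY\le(4en/d)^d\exp\big(d-\eta n/(6K)\big).$$

Next condition instead on $I$ and $i_1,\dots,i_{2n}$. This determines the exceptional $(j+1)$-cells. In each, choose a vector witnessing that the cell is exceptional. Its number of disagreements with the parent cell's center among $i_{2n+1},\dots,i_{3n}$ is binomial, with mean greater than $\eta n\ge8$. By Chebyshev's inequality, this number is at least $\eta n/2$ with probability at least $1/2$. In that event the vector's restriction is counted by $Y$. Different cells give different restrictions, so $\mathbf EN_{j+1}\le2\,\mathbf EY$.

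Finally, $\eta n/(6K)\ge2^{j+1}d$ and $2^j\le e^{2^j}$. Hence
$$\mathbf EN_{j+1}\le2\,(52eK2^j/\eta)^d\,e^{d-2^{j+1}d}\le(C_2/\eta)^de^{-2^jd}.$$
□(Lemma 5.3)

Although exceptional cells are few, verifying that an input lies in one could take many tests. The tree below omits the verification. It narrows the input down to a short list of centers and then separates the members of the list.

**Lemma 5.4** *There is a randomized construction of a decision tree that tests coordinates, has expected size at most $(C_3/\eta)^d$ for an absolute constant $C_3$, and satisfies $\rho(v,v')<6\eta$ whenever $v,v'\in V$ reach the same leaf.*

**Proof:** Form an auxiliary forest whose roots are the $0$-cells. If a node is a singleton, reset its center to its only element and give it no children. Otherwise, the children of a node at level $j$ are its exceptional $(j+1)$-subcells. Almost surely every coordinate is eventually drawn, so the forest is finite. Call a node without children *terminal*.

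The nodes containing a vector $v$ form a path starting at a root. Let $Q(v)$ be the last of them. Either $Q(v)$ is a singleton or the next cell of $v$ is not exceptional, so
$$\rho\big(v,\hat v(Q(v))\big)\le\eta.\tag{4}$$

*First stage.* The terminal nodes are disjoint. Choose one representative vector in each. Grow a tree by testing $i_1,i_2,\dots$ in order along each branch, skipping any test on which all representatives reaching the current node agree. Stop a branch when one representative remains. The resulting tree has exactly one leaf for each terminal node. It is a Patricia trie [16], and the next claim is a form of its blind-search property [8].

We claim that every $v\in V$ reaches the leaf of a representative lying in $Q(v)$. Let $Q(v)$ have level $j$, and let $A$ be the set of representatives in $Q(v)$. This set is nonempty, because $Q(v)$ is terminal or has a terminal descendant. On the first $n_j$ positions, $v$ answers as every member of $A$ does. If its branch stops during these positions, the surviving representative is therefore in $A$. Otherwise, after these positions the survivors include $A$ and agree with each other on all $n_j$ of them, so they all lie in $A$. This proves the claim.

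Thus, if $v$ reaches the leaf of a terminal node $R$, then $Q(v)$ lies on the forest path to $R$. If $R$ has level $j$, (4) shows that every vector at this leaf is within $\eta$ of one of the $j+1$ centers on that path.

*Second stage.* Consider two of these centers at distance at least $4\eta$, and let $D\subseteq[k]$ be the set on which they differ. The disagreement sets of pairs from $V$ have VC dimension less than $10d$, since by Sauer's lemma they have at most $(11e)^{2d}<2^{10d}$ traces on $10d$ points. By the $\epsilon$-net theorem [12, 3] with parameter $1/2$, a sample of $O(d)$ points of $D$ meets, with probability at least $1/2$, every such set that contains at least half of $D$. Fix a sample with this property.

At the leaf of $R$, test the sampled coordinates for all such pairs of centers, skipping tests on which the vectors reaching a node agree. There are $O(d(j+1)^2)$ coordinates in all. By (1), the leaf is replaced by at most $(C'(j+1)^2)^d$ leaves, for an absolute constant $C'$.

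Suppose that $v$ and $v'$ reach the leaf of $R$ in the first stage and $\rho(v,v')\ge6\eta$. Choose a center on the path within $\eta$ of each. These centers differ on a set $D$ with $|D|\ge4\eta k$. The vectors $v$ and $v'$ differ on at least $|D|-2\eta k\ge|D|/2$ points of $D$, so the second stage separates them.

There are at most $N_j$ terminal nodes at level $j$. By Lemma 5.3, the expected size is at most
$$\sum_{j\ge0}\big(C'(j+1)^2\big)^d\,\mathbf EN_j\le\left(\frac{C'C_2}{\eta}\sum_{j\ge0}(j+1)^2e^{-2^{j-1}}\right)^d,$$
and the series converges. □(Lemma 5.4)

### 5.4 Completing the Upper Bounds.

**Proof of Theorem 4.1(a):** If $d>L/\gamma^2$, the tree has at most $2^k$ leaves, and $k\le5L/\gamma^2$. It is at least as accurate as the majority vote of the pool, which errs only on inputs that are not clear.

If $L<d\le L/\gamma^2$, Lemma 5.2 gives error at most $\epsilon$ with probability at least $3/4$. By (1), the size is at most $(e(1+2n/d))^d$. This is at most $(C\sqrt{L/d}/\gamma)^d$, because $\sqrt{L/d}/\gamma\ge1$.

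If $d\le L$, apply Lemma 5.4 with $\eta=\gamma/6$. By (2), no leaf contains clear inputs of both labels, so the error is at most $\epsilon/2$. With probability at least $1/2$, the size is at most $2(6C_3/\gamma)^d$.

In each case an attempt succeeds with probability at least $1/2$. For the running time, take $X$ to be the $m$ points supporting $P$. Then $|V|\le m$, and every tree built has at most $m$ leaves. Consistent vectors for the learner are found by scanning $V$, and a candidate net is checked against all pairs of vectors. The forest ends no later than the first level at which all $k$ coordinates have appeared. The number of draws needed to see them all has mean $O(k\log k)$ and an exponential tail. All steps therefore take expected polynomial time. □(Theorem 4.1(a))

**Proof of Theorem 4.1(b):** The Weak Hypothesis Assumption covers the empirical distribution and its reweightings, so part (a) gives a tree of size at most $t$ and empirical error at most $\epsilon/2$. Counting shapes, leaf labels and tests, trees of size at most $t$ induce at most
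$$\Pi=8^t\big(e(1+2m/\nu)\big)^{\nu t}$$
labelings of any $2m$ points. The relative deviation bound for VC classes [3] states that, with probability at least $1-8\Pi e^{-\epsilon m/16}$, no member of the class has true error above $\epsilon$ and empirical error at most $\epsilon/2$. For $C$ large enough, the stated sample size makes $8\Pi e^{-\epsilon m/16}\le\delta$. □(Theorem 4.1(b))

### 5.5 A Matching Lower Bound for Axis-Parallel Thresholds.

Fix a finite $d$ and $\gamma<1/4$, and put
$$M=\max\{1,\lfloor1/(1000\gamma d^3)\rfloor\},\qquad\Delta=2\gamma dM.$$
Then $1/(1000d^2)\le\Delta<d/2$, and $\Delta\le1/(500d^2)$ if $M\ge2$.

Let $\mu$ be the uniform distribution on $[0,M)^d$. Writing $\{s\}$ for the fractional part of $s$, define
$$S(x)=\sum_{i=1}^d\big(\{x_i\}-\tfrac12\big).$$
Let $X=\{x:|S(x)|\ge\Delta\}$, and let $f=1$ exactly where $S>0$. Let $P$ be $\mu$ conditioned on $\Delta\le|S|\le49\Delta$. Let $F$ consist of the axis-parallel thresholds and their complements.

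**Lemma 5.5** *The target $f$ $\gamma$-satisfies the Weak Hypothesis Assumption with respect to $F$.*

**Proof:** Put $\chi_\theta(s)=1$ for $s\ge\theta$, and $\chi_\theta(s)=-1$ otherwise. For $s\in[0,M)$,
$$\int_0^M\chi_\theta(s)\,d\theta-\sum_{j=1}^{M-1}\chi_j(s)=2\{s\}-1.$$
The coefficients have total absolute weight $2M-1$. Hence there is a random $h\in F$ with $\mathbf E[2h(x)-1]=2S(x)/(d(2M-1))$ for all $x$. On $X$ this has the correct sign and absolute value at least $2\gamma$. So $h(x)=f(x)$ with probability at least $1/2+\gamma$ at every $x\in X$. Averaging over any distribution on $X$ yields a weak hypothesis. □(Lemma 5.5)

The leaves of a tree over $F$ partition $[0,M)^d$ into boxes. We show that an accurate tree must cover much of the region near $S=0$ by boxes of small volume.

**Lemma 5.6** *There are absolute constants $c_1\in(0,1]$ and $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, every tree over $F$ with error at most $\epsilon$ has size*
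$$t\ge\big(c_1\min\{1,\sqrt{L/d}\}/\gamma\big)^d.$$

**Proof:** Let $Z=\{|S|\le\Delta/2\}$ and $p=\mu(Z)$. Under $\mu$, $S$ is a sum of independent uniform variables on $[-1/2,1/2)$, so its density is symmetric and unimodal. Every interval of length $\Delta$ thus has probability at most $p$. Covering $[-d/2,d/2]$ by such intervals gives
$$p\ge\Delta/(2d)\ge1/(2000d^3).\tag{5}$$
Let $\mathcal E$ be the $\mu$-measure of the misclassified points with $\Delta\le|S|\le49\Delta$. The same observation gives $\mathcal E\le98\epsilon p$.

*Long leaves.* Call a leaf long if one of its sides has length at least 2, which requires $M\ge2$. In such a leaf choose a long coordinate $i$, fix the other coordinates, and let $s$ be their contribution to $S$.

Suppose $|s|\le1/2-2\Delta$. Each unit period of $x_i$ then meets each of $Z$, $\{\Delta\le S\le2\Delta\}$ and $\{-2\Delta\le S\le-\Delta\}$ in length $\Delta$. One of the last two sets is misclassified. The side contains $n\ge1$ whole periods and overlaps at most $n+2\le3n$ periods. So the length within $Z$ is at most three times the misclassified length counted in $\mathcal E$.

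Suppose instead $|s|>1/2-2\Delta$. A point of $Z$ must then have $|\{x_i\}-1/2|>1/2-5\Delta/2$. The points of $Z$ having any such coordinate have total measure at most $5d\Delta^2$. For $d\ge2$ this holds because the sum of the other terms has density at most 1, and for $d=1$ there are no such points. By (5), $5d\Delta^2\le10d^2\Delta p\le p/50$. Altogether,
$$\mu(Z\cap\text{long leaves})\le3\mathcal E+p/50.\tag{6}$$

*Wide boxes.* Cut each remaining leaf along the integer hyperplanes. This gives at most $3^dt$ boxes, each inside a unit cube. Put $r_0=10^5$ and $b=\lfloor L/6\rfloor$, and take $\epsilon_0$ small enough that $b\ge r_0$. For $1\le r\le d$, define
$$b_r=\min\{r,b\},\qquad\theta_r=48\Delta/\sqrt{rb_r}.$$
A box with side lengths $s_1\ge\dots\ge s_d$ is *wide* if $s_r\ge\theta_r$ for some $r_0\le r\le d$. Otherwise it is *narrow*.

Fix a wide box and such an $r$, and let $x$ be uniform in the box. Among its $r$ longest coordinates, form $b_r$ disjoint blocks of $\lfloor r/b_r\rfloor$ coordinates each. Divide the side of each selected coordinate, of length $s\ge\theta_r$, into $2\lceil s/\theta_r\rceil$ equal intervals, and pair adjacent intervals. This writes the coordinate as $Y_i+\sigma_ia_i$, where $\sigma_i$ is a uniform sign independent of $Y_i$, and $a_i\in[\theta_r/8,\theta_r/4]$ is half the length of an interval. Hence $S=S'+W$, where $W=\sum_i\sigma_ia_i$ is independent of $S'$.

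Since $r/(2b_r)\le\lfloor r/b_r\rfloor\le r/b_r$, each block of $W$ has standard deviation $\omega\in[4\Delta/b_r,\,12\Delta/b_r]$. Its fourth moment is at most $3\omega^4$. By symmetry and the Paley–Zygmund inequality, the block sum is at least $\omega/2$ with probability at least $3/32$. By symmetry and Chebyshev's inequality, it exceeds $4\omega$ with probability at most $1/32$. The blocks are independent, so
$$\Pr[2\Delta\le W\le48\Delta]\ge16^{-b}\ge\sqrt\epsilon,\qquad \operatorname{Var}W\le144\Delta^2/r_0.$$

Given any value of $S'$ with $|S'|\le\Delta$, each of the events $\Delta\le S\le49\Delta$ and $-49\Delta\le S\le-\Delta$ has probability at least $\sqrt\epsilon$. One of them is misclassified. Summed over the wide boxes, the event $|S'|\le\Delta$ therefore has measure at most $\mathcal E/\sqrt\epsilon$.

Given a value with $|S'|>\Delta$, membership in $Z$ requires $|W|\ge|S'|/2$. This has probability at most $576\Delta^2/(r_0S'^2)$. Put $\psi(s)=\Delta^2/(\Delta^2+s^2)$. Jensen's inequality gives
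$$\mathbf E[\psi(S)\mid S']\ge\frac{\Delta^2}{\Delta^2+S'^2+\operatorname{Var}W}\ge\frac{\Delta^2}{3S'^2}.$$
Thus $\Pr[Z\mid S']\le(1728/r_0)\,\mathbf E[\psi(S)\mid S']$. Moreover, $\mathbf E_\mu\psi(S)\le2p\sum_{j\ge0}(1+j^2)^{-1}\le5p$. Summing over the wide boxes, we obtain
$$\mu(Z\cap\text{wide boxes})\le\mathcal E/\sqrt\epsilon+p/10.\tag{7}$$

*Narrow boxes.* For $\epsilon_0$ small enough, (6), (7) and $\mathcal E\le98\epsilon p$ show that the narrow boxes have total measure at least $p/2$.

In a narrow box, $s_r<\theta_r$ for $r\ge r_0$. For $r<r_0$ we have $\theta_r\ge\Delta/r_0$, and so $s_r\le1\le1000r_0d^2\theta_r$. Also $b_r\ge rb_d/d$, whence
$$\prod_{r=1}^d rb_r\ge(d!)^2(b_d/d)^d\ge(db_d/e^2)^d.$$
A narrow box therefore has $\mu$-measure at most
$$(1000r_0d^2)^{r_0}M^{-d}\prod_{r=1}^d\theta_r\le(1000r_0d^2)^{r_0}\big(96e\gamma\sqrt{d/b_d}\big)^d.$$
Combining this with (5) gives
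$$3^dt\,(1000r_0d^2)^{r_0}\big(96e\gamma\sqrt{d/b_d}\big)^d\ge1/(4000d^3).$$
Any fixed polynomial in $d\ge1$ is at most the $d$th power of a constant, and $b_d\ge\min\{d,L/7\}$. The lemma follows. □(Lemma 5.6)

**Proof of Theorem 4.1(c):** Lemmas 5.5 and 5.6 give the two cases with $d\le L/\gamma^2$. For larger $d$, use the construction in dimension $d'=\lfloor c_1^2L/(4\gamma^2)\rfloor\le d$. If $\gamma_0$ is small enough, then $d'\ge L$, and Lemma 5.6 gives size at least $2^{d'}\ge(1/\epsilon)^{c/\gamma^2}$. □(Theorem 4.1(c))

## Appendix

For a test $h$ at a leaf $\ell$ with $0<q(\ell)<1$, put $\tau_b=\Pr[h=1\mid\ell,\ f=b]$ for $b\in\{0,1\}$. The two children have $z$-values $z(\ell)y$ and $z(\ell)y'$, where
$$y=\sqrt{\tau_0\tau_1},\qquad y'=\sqrt{(1-\tau_0)(1-\tau_1)}.$$
The next lemma shows that the drop in $\Phi_\beta$ is linear in the advantage. At $\beta=0$ only a quadratic drop is guaranteed.

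**Lemma A.1** *For $0<\beta\le1$, we have $1-y^{1+\beta}-y'^{1+\beta}\ge\sqrt\beta\,|\tau_1-\tau_0|$.*

**Proof:** Put $A=1-(y+y')^2$ and $B=1-(y-y')^2$. Expanding shows that $A$ and $B$ are the squares of the difference and the sum of $\sqrt{\tau_1(1-\tau_0)}$ and $\sqrt{\tau_0(1-\tau_1)}$. Hence $AB=(\tau_1-\tau_0)^2$. Also, $1-y-y'\ge A/2$ and $1-y^2-y'^2=(A+B)/2$. The weighted AM–GM inequality gives $y^{1+\beta}\le(1-\beta)y+\beta y^2$, and likewise for $y'$. Therefore
$$1-y^{1+\beta}-y'^{1+\beta}\ge\frac{(1-\beta)A+\beta(A+B)}2=\frac{A+\beta B}2\ge\sqrt{\beta AB}.$$
□(Lemma A.1)

**Proof of Theorem 4.2:** Following [13], consider the balanced distribution at a leaf, which reweights the two labels to probability $1/2$ each. On it, $h$ has error $1/2-(\tau_1-\tau_0)/2$. Mix the balanced distributions of the leaves having $z(\ell)>0$, with weights $z(\ell)^{1+\beta}/\Phi_\beta(T)$. For a weak hypothesis on this mixture, the weighted average of $\tau_1-\tau_0$ is at least $2\gamma$. By Lemma A.1, each round multiplies $\Phi_\beta$ by at most $1-2\gamma\sqrt\beta$. Initially $\Phi_\beta\le1$.

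Let $r=\lceil\sqrt{L(L+\ln t)}/\gamma\rceil$, and suppose that $r$ rounds fit within $t$ leaves. The final tree then has $\Phi_\beta\le e^{-2L}$. By Hölder's inequality and the identity $t^\beta=e^{(1-\beta)L}$,
$$\Big(\sum_\ell z(\ell)\Big)^{1+\beta}\le t^\beta\Phi_\beta\le e^{-(1+\beta)L}.$$
Thus $\epsilon(T)\le\sum_\ell z(\ell)\le\epsilon$. It remains to check that $r$ rounds fit.

First let $\ln t=\kappa L/\gamma^2$ with $\kappa\ge2$. Since $L/\gamma^2\ge2$,
$$r\le\big(\sqrt{\kappa+1/4}+1/2\big)L/\gamma^2\le\ln t,$$
and so $2^r\le t$.

Next let $t=u^d$ with $u\ge20\lambda\sqrt\Lambda$, where $\Lambda=\ln(e\lambda)$. Then $r/d\le1+\lambda\sqrt{1+\ln u}$. By (1), it suffices that $3e\lambda\sqrt{1+\ln u}\le u$. At $u=20\lambda\sqrt\Lambda$ this holds because $1+\ln u\le4\Lambda$ and $6e<20$. It holds for larger $u$ because $u/\sqrt{1+\ln u}$ is increasing. □(Theorem 4.2)

In the last construction, every leaf is offered a test of its own that is slightly better than the tests that determine $f$.

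**Proof of Theorem 4.3:** Let $n$ be the largest odd integer not exceeding $1/(2\gamma)$, so that $\gamma\le1/(2n)<2\gamma$. An input is a triple $(j,\zeta,\omega)\in\mathbb Z_{2n}\times\{0,1\}\times\{0,1\}^{\mathbb N}$, and $f$ is the parity of $j$. Under $P$, $j$ and $\zeta$ are independent and uniform. Given them, the bits of $\omega$ independently equal $f$ with probability $1/2+2\gamma$. The class $F$ has two kinds of tests.

- For each odd $i\in\mathbb Z_{2n}$, an *arc* tests whether $j\in\{i,\dots,i+n-1\}$.
- For each finite binary string $s$, the *decoy* $h_s$ equals $\omega_{|s|+1}$ if $\omega$ begins with $s$, and equals $\zeta$ otherwise.

Every input is classified correctly by $(n+1)/2$ of the $n$ arcs, so the Weak Hypothesis Assumption holds. Three arcs produce at most six cells. For fixed $\zeta$, each decoy is the indicator of a prefix cylinder or of its complement, and prefix cylinders are nested or disjoint. Four decoys therefore produce at most ten cells. A family taking all combinations of values thus has at most two arcs and three decoys, so the dual dimension is at most 5.

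Consider a leaf of the form "$\omega$ begins with $s$". Since $(a,b)\mapsto(a+b)G(a/(a+b))$ is concave, the gain of a split there is a convex function of $(\tau_1,\tau_0)$. It vanishes on the diagonal and, by strict concavity, is positive elsewhere.

The test $h_s$ gives the corner $(1/2+2\gamma,\,1/2-2\gamma)$ of the square $[1/2-2\gamma,\,1/2+2\gamma]^2$. The opposite corner describes the complementary test and has the same gain. Any interior point of the square is a convex combination of a diagonal point and one of these two corners, with weight less than 1 on the corner. Its gain is therefore strictly smaller. Arcs give interior points, as do decoys indexed by proper extensions of $s$. All other decoys are constant or equal to $\zeta$ on the leaf, and have zero gain. So $h_s$ is the unique best test. By induction, the $t$ leaves of the greedy tree form a complete prefix code on $\omega$.

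Let $P_b$ be the distribution of the leaf given $f=b$, and let $\bar D$ be the expected depth under $P_1$. Each bit of $\omega$ has conditional entropy at least $1/2$ nat. The chain rule gives $\bar D/2\le H(P_1)\le\ln t$, and also
$$\mathrm{KL}(P_1\|P_0)=4\gamma\bar D\ln\frac{1+4\gamma}{1-4\gamma}\le64\gamma^2\bar D\le128\gamma^2\ln t.$$
The Bretagnolle–Huber inequality [5] states that $\sum_\ell\min\{P_0(\ell),P_1(\ell)\}\ge\frac12e^{-\mathrm{KL}(P_1\|P_0)}$. The error of the tree is half of this sum, and hence at least $\frac14t^{-128\gamma^2}$. □(Theorem 4.3)
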